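\documentclass[a4paper,reprint,nofootinbib,pre]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\ug}{\underline{g}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\di}{\partial i}
\newcommand{\da}{\partial a}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A short proof of the exactness of Max-Sum fixed points on cycle codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the search for the codeword closest to a given word in a binary cycle code, that is, a code in which no variable enters more than two parity checks.
Braunstein, Budzynski, Crotti and Ricci-Tersenghi proved by means of computation trees that, if the optimum is unique, it is given by the decision variables of a Max-Sum fixed point.
We prove this in two short steps: we read an inequality between two messages off the update rule of one check, and we sum it over the positions where another codeword differs from the decisions.
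The argument involves no trees, paths or cycles and relies on no outside result.
It also shows that the decisions are optimal when the optimum is not unique.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Given a binary linear code and an arbitrary binary word, the Closest Vector Problem (CVP) asks for a codeword at minimum Hamming distance from that word.
This is the task of the encoder when the code is used for lossy compression.
A common heuristic for it is Max-Sum, the zero-temperature form of Belief Propagation, whose fixed points need not be optimal when the factor graph has loops.

Cycle codes are an exception.
Braunstein, Budzynski, Crotti and Ricci-Tersenghi \cite[Sec.~III\,B]{BBCR} showed that on these codes, however many loops there are, the decision variables of a fixed point coincide with the optimum whenever the latter is unique.
Our purpose is to derive their theorem directly from the fixed-point equations.

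\subsection{Relation with previous works}

The proof in \cite{BBCR} unrolls the graph into a computation tree, attaches boundary factors that preserve the fixed point, and invokes the exactness of Max-Sum on trees.
It then builds a path along which the decisions and the optimum disagree, and takes the tree so deep that the energy gap accumulated along the path exceeds the boundary terms.
The analysis of cycle codes through computation trees goes back to Wiberg \cite{Wiberg}; see also Horn \cite{Horn}.

A second route is indicated in \cite{BBCR}.
Fixed points are optimal against changes supported on trees and single loops, as shown by Weiss and Freeman \cite{WF} and by Wainwright, Jaakkola and Willsky \cite{WJW}.
One combines this with the decomposition of the difference of two codewords into cycles and leaf-to-leaf paths.
This route is quick to describe, but most of the work lies in the local optimality theorem.
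Our proof needs neither that theorem nor the decomposition.

The argument closest to ours is due to Jian and Pfister \cite{JP}, who study a weighted version of the algorithm on regular codes.
They certify optimality by combining the two messages on each edge into a solution of a dual linear program.
For degree two and unit weight the combination is half the difference of the two messages.
This difference is what we sum in our second step, and the credit for using it is theirs.
However, they assume that all the messages entering or leaving a variable have the sign of its belief.
The theorem of \cite{BBCR} makes no such assumption, and it fails, for instance, as soon as the optimum differs from the given word on a variable of degree one.
What we add is the signed inequality (\ref{eq:key}), which holds without this assumption, and the treatment of all degrees through the single identity (\ref{eq:variable}).
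No linear program has to be introduced.

The general idea of summing local inequalities for cavity fields along the difference of two solutions also appears in Aldous's work on the random assignment problem \cite{Aldous}.

\subsection{Organization}

Section~\ref{sec:def} fixes the notation.
The theorem and its complete proof are in section~\ref{sec:proof}.
Section~\ref{sec:ties} shows that the statement cannot be extended to vanishing beliefs.
Appendix~\ref{app:infinite} extends it to messages that are infinite or diverge.

\section{The model and the Max-Sum equations}
\label{sec:def}

\subsection{Definition of the model}

There are $n$ spins $\sigma_i=\pm1$ and finitely many parity checks $a$.
We write $\da$ for the set of variables in check $a$, $\di$ for the set of checks containing variable $i$, and $d_i=|\di|$.
The code and the energy are
\begin{align*}
\cC&=\Big\{\us:\ \prod_{i\in\da}\sigma_i=1\ \text{for all }a\Big\},\\
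E(\us)&=-\sum_{i=1}^n s_i\sigma_i ,
\end{align*}
where the fields $s_i$ are arbitrary real numbers.
We call $\cC$ a \emph{cycle code} if $d_i\le2$ for all $i$.

For $\sigma_i=(-1)^{x_i}$ and $s_i=(-1)^{y_i}$, the Hamming distance between $\underline{x}$ and $\underline{y}$ is $(n+E(\us))/2$, so minimizing $E$ over $\cC$ is the CVP.
Real fields also cover the small perturbations used in \cite{BBCR} to make the optimum unique.

\subsection{Fixed points and decision variables}

A Max-Sum fixed point is a family of real numbers $h_{i\to a}$, $u_{a\to i}$, for $i\in\da$, such that
\begin{align}
h_{i\to a}&=s_i+\sum_{b\in\di\setminus a}u_{b\to i},\label{eq:h}\\
u_{a\to i}&=\sign\Big(\prod_{j\in\da\setminus i}h_{j\to a}\Big)\min_{j\in\da\setminus i}|h_{j\to a}|.\label{eq:u}
\end{align}
Here every check has at least two variables; a check on a single variable sends an infinite message and is covered in Appendix~\ref{app:infinite}.
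The belief of variable $i$ is
\begin{equation}
h_i=s_i+\sum_{a\in\di}u_{a\to i},\label{eq:belief}
\end{equation}
so that $h_i=h_{i\to a}+u_{a\to i}$ for every $a\in\di$.
The decision variable is $g_i=+1$ if $h_i>0$ and $g_i=-1$ if $h_i<0$.
As in \cite{BBCR}, it is defined only when $h_i\ne0$.

\section{Exactness on cycle codes}

\subsection{Statement and proof}
\label{sec:proof}

\paragraph*{Theorem.}
\emph{Let $\ug\in\{\pm1\}^n$ be the vector of decision variables of a Max-Sum fixed point on a cycle code.
Then $\ug\in\cC$, and $E(\ug)\le E(\us)$ for all $\us\in\cC$.
In particular, if the optimum is unique, it equals $\ug$.}

\paragraph*{Proof.}
\emph{Step 1: one check.}
We show that $\ug$ satisfies each check $a$, and that
\begin{equation}
g_i\,u_{a\to i}\le g_j\,h_{j\to a}\quad\text{for distinct }i,j\in\da.\label{eq:key}
\end{equation}
Choose $k\in\da$ minimizing $|h_{k\to a}|$.
By (\ref{eq:u}), $|h_{j\to a}|\ge|u_{a\to j}|$ for $j\ne k$, while $|u_{a\to k}|\ge|h_{k\to a}|$.
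The nonzero sum $h_j=h_{j\to a}+u_{a\to j}$ has the sign of any term of largest modulus.
Hence $g_j=\sign h_{j\to a}$ for $j\neq k$, and
\[
g_k=\sign u_{a\to k}=\prod_{j\in\da\setminus k}g_j ,
\]
so the check is satisfied.
For $j\ne k$, the right side of (\ref{eq:key}) is $|h_{j\to a}|$, which is at least $|u_{a\to i}|$ by (\ref{eq:u}).
For $j=k$, (\ref{eq:key}) is an equality, because
\[
u_{a\to i}=h_{k\to a}\prod_{l\in\da\setminus\{i,k\}}g_l=g_ig_k\,h_{k\to a}.
\]

\emph{Step 2: summation.}
Since $h_{i\to a}=h_i-u_{a\to i}$, equation (\ref{eq:belief}) gives
\begin{equation}
\sum_{a\in\di}(h_{i\to a}-u_{a\to i})=2s_i+(d_i-2)h_i.\label{eq:variable}
\end{equation}
Let $\us\in\cC$ and $D=\{i:\sigma_i\ne g_i\}$.
As $\us$ and $\ug$ are both codewords, each set $D\cap\da$ has even size and can be split into pairs.
Add up (\ref{eq:key}) over all checks and all these pairs, taken in both orders.
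This gives
\begin{align}
0&\le\sum_{i\in D}g_i\sum_{a\in\di}(h_{i\to a}-u_{a\to i})\nonumber\\
&=\sum_{i\in D}\big[\,2g_is_i+(d_i-2)|h_i|\,\big]\label{eq:sum}\\
&\le 2\sum_{i\in D}g_is_i=E(\us)-E(\ug),\nonumber
\end{align}
where we used (\ref{eq:variable}) and then $d_i\le2$. \hfill$\square$

\subsection{Vanishing beliefs}
\label{sec:ties}

Both here and in \cite{BBCR}, the statement presupposes that the decision variables are defined.
One may ask whether, at a fixed point where some beliefs vanish, the remaining ones must still be correct.
They need not be, even if the optimum is unique.

Take three variables and two checks, $\da=\{1,2,3\}$ and $\partial b=\{2,3\}$.
Put $c=(s_2+s_3)/2$ and suppose that $0<c<-s_1$.
The codewords are $(+,+,+)$ and $(+,-,-)$, and the first is the unique optimum.
Equations (\ref{eq:h}) and (\ref{eq:u}) are solved by $h_{1\to a}=s_1$, $u_{a\to1}=c$ and, for $i=2,3$,
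\begin{align*}
h_{i\to a}&=c,& u_{a\to i}&=-c,\\
h_{i\to b}&=s_i-c,& u_{b\to i}&=c-s_i .
\end{align*}
The beliefs are $h_2=h_3=0$ and $h_1=s_1+c<0$, although $\sigma_1=+1$ in both codewords.
These fields form an open set with $(-1,1,1)$ on its boundary, so a small random perturbation of a CVP instance does not rule the example out.

\section{Conclusion}

The exactness of Max-Sum on cycle codes follows from one inequality at the checks, (\ref{eq:key}), and one identity at the variables, (\ref{eq:variable}).
The hypothesis on the degrees enters only in the last line of the proof.
On an arbitrary binary parity-check code, the decision variables of a fixed point therefore still form a codeword, and (\ref{eq:sum}) gives
\[
E(\us)-E(\ug)\ge\sum_{i:\,\sigma_i\ne g_i}(2-d_i)\,|h_i|
\]
for all $\us\in\cC$.
Cycle codes are the case in which no coefficient $2-d_i$ is negative.

\appendix

\section{Infinite messages}
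\label{app:infinite}

This appendix is not needed for the theorem.
It shows that the same two steps apply under wider notions of convergence.

\subsection{Checks of degree one}

With the convention $\min\emptyset=+\infty$, a check on a single variable sends the message $+\infty$.
Call a variable \emph{forced} if it equals $+1$ in every codeword.
A check sends an infinite message only when all its other incoming messages are infinite.
By induction, after finitely many updates from finite initial values, every infinite message equals $+\infty$ and enters or leaves a forced variable.

The theorem holds for fixed points whose infinite messages are of this kind.
Indeed, Step 1 is valid as written for messages in $(-\infty,+\infty]$.
Step 2 involves only messages entering or leaving variables of $D$.
These are finite, since a variable on which two codewords differ is not forced.

\subsection{Diverging messages}

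Consider the parallel iteration on a cycle code, started from finite values.
Thus $h^t_{i\to a}$ and $h^t_i$ are computed from $u^t$ by (\ref{eq:h}) and (\ref{eq:belief}), and $u^{t+1}$ is computed from $h^t$ by (\ref{eq:u}).
Suppose that each $u^t_{a\to i}$ has a limit in $[-\infty,+\infty]$.
Suppose also that the sums (\ref{eq:belief}) formed with these limits are nonzero and do not involve $\infty-\infty$, and call their signs $g_i$.
We claim that $\ug$ is again an optimal codeword.
Diverging messages are treated in \cite{JP} under the sign assumption recalled in the introduction.

For large $t$, both $h^t_i$ and $h^t_{i\to a}+u^{t+1}_{a\to i}$ have sign $g_i$.
Step 1, applied to $h^t$ and $u^{t+1}$, then shows that $\ug\in\cC$ and that $g_iu^{t+1}_{a\to i}\le g_jh^t_{j\to a}$ for distinct $i,j\in\da$.
Given $\us\in\cC$, define $D$ as before and set
\[
U^t=\sum_{i\in D}g_i\sum_{a\in\di}u^t_{a\to i},
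\]
which is finite because $D$ contains no forced variable.
Step 2 now gives, for large $t$,
\begin{align*}
U^{t+1}-U^t&\le\sum_{i\in D}g_i\sum_{a\in\di}(h^t_{i\to a}-u^t_{a\to i})\\
&\le E(\us)-E(\ug).
\end{align*}
If $E(\us)<E(\ug)$, then $U^t\to-\infty$.
This is impossible, because for large $t$ we have $U^t=\sum_{i\in D}(|h^t_i|-g_is_i)\ge-\sum_i|s_i|$.

\end{document}
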